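# SAMPLING AND INTEGRATION OF SMOOTH NEAR LOG-CONCAVE FUNCTIONS ON ARBITRARY SETS

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ equal a smooth density $e^{-V}$ on an unknown set $A\subseteq\mathbf R^n$ and vanish elsewhere. We assume that $\nabla V$ is 1-Lipschitz, that $e^{-V}$ has log-Sobolev constant $\kappa$, and that $A$ carries at least a fraction $\delta$ of its mass. Nothing is assumed about the shape of $A$, which may have exponentially many components. Given exact values of $F$ and one random point from $F$, we draw fresh samples from $F$ to error $\epsilon$ in time $\exp(O(\kappa^3\log^{11}(n\kappa/\delta\epsilon)))$. This is quasi-polynomial when $\kappa$ is polylogarithmic. If $V$ is uniformly close to a strongly convex function, we integrate $F$ within a bound of the same form. If the set omits only $n^{-a}$ of the mass and $\kappa\le n^{a/10}$, for a fixed $a>0$, we sample with vanishing error in polynomial time. We also show that in general the time must be exponential in a power of $\kappa$. The method simulates a diffusion across regions where no values are available, by maintaining a nearby path along which they are.

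## 1 Introduction

Let $F$ be a function on $\mathbf R^n$, $n\ge2$, of the form

$$F(x)=e^{-V(x)}\ \text{ for } x\in A,\qquad F(x)=0\ \text{ for } x\notin A,$$

where $A$ is a Borel set. We can evaluate $F$, and have no other access to $V$ or $A$. In particular, an evaluation outside $A$ reveals nothing about $V$. An example is a posterior density whose likelihood routine fails on an unknown part of the parameter space.

Let $\mu$ be the probability measure on $\mathbf R^n$ proportional to $e^{-V}$, and let $\pi$ be the one proportional to $F$. We are given one point $x_0$ drawn from $\pi$, and $0<\epsilon\le1/2$. There are two problems.

1. **Sampling according to $F$** Produce a point whose law $\mathcal L(x_0)$, conditional on $x_0$, satisfies $\mathbf E\,\|\mathcal L(x_0)-\pi\|_{TV}\le\epsilon$. The output must thus be nearly independent of $x_0$.
2. **Integration** Find $\int F$ with relative error at most $\epsilon$, with probability at least $1-\epsilon$.

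Some starting point is needed in order to locate $A$. It cannot be an arbitrary point of $A$, since that point might be isolated.

Applegate and Kannan (1991) extended the volume algorithm of Dyer, Frieze and Kannan (1991) to functions whose logarithm is Lipschitz and concave up to a bounded additive error. Their notion of nearness is uniform. A single hole makes the error infinite, however little mass it removes. We ask what can be done when $F$ is near a good function only in the sense of mass.

Three conditions define our parameters.

- $V$ is twice continuously differentiable and $\|\nabla^2V\|\le1$ everywhere. This fixes the scale.
- $\mu$ satisfies the log-Sobolev inequality $\mathrm{Ent}_\mu(f^2)\le2\kappa\int|\nabla f|^2d\mu$, where $\kappa\ge1$.
- $\mu(A)\ge\delta$.

Call $e^{-V}$ **near log-concave** if $W\le V\le W+\beta$ for some $W$ such that $W(x)-|x|^2/(2\kappa_0)$ is convex, with $\kappa_0\ge1$. The second condition then holds with $\kappa=\kappa_0e^\beta$, by the Bakry–Émery criterion and Holley and Stroock (1987). For strongly convex $V$, this $\kappa$ is the usual condition number.

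The algorithms know $\kappa$ and $\delta$. Time counts evaluations of $F$, operations on exact reals, and draws of uniform or normal numbers. Put $\ell=\log(n\kappa/\delta\epsilon)$.

**Theorem 1** Under the three conditions, problem 1 can be solved in time $\exp(O(\kappa^3\ell^{11}))$.

**Theorem 2** If in addition $e^{-V}$ is near log-concave and $\kappa=\kappa_0e^\beta$, problem 2 can be solved in time $\exp(O(\kappa^3\ell^{11}))$.

**Theorem 3** Fix $0<a\le1$. Suppose the three conditions hold with $\kappa\le n^{a/10}$ and $\delta=1-n^{-a}$. Then, for large $n$, problem 1 can be solved with $\epsilon=O(n^{-a/20})$ in time $n^{O(a^{-9})}$.

**Theorem 4** There are constants $c,\epsilon_0>0$ such that, for large $n$, both problems require $e^{n/3}$ evaluations when $\kappa=n^2+1$, $\delta=c/\sqrt n$ and $\epsilon=\epsilon_0$. This holds even for strongly convex $V$ of condition number $\kappa$.

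Most guarantees beyond log-concavity rest on an isoperimetric inequality for the target itself. This is so for bounded perturbations (Applegate and Kannan; Belloni, Liang, Narayanan and Rakhlin 2015), for star-shaped bodies (Chandrasekaran, Dadush and Vempala 2010), and for the smooth densities and nonconvex bodies of Vempala and Wibisono (2019, 2026). Ge, Lee and Risteski (2018) treat several modes, for mixtures of translates of one function. Our target $\pi$ has neither kind of structure.

A sampler for $\mu$ that makes $Q$ queries, each of bounded density with respect to $\mu$, tolerates holes of mass $o(1/Q)$ because it never meets them. That argument cannot reach holes of constant mass. The recent subpolynomial query bound for well-conditioned densities (OpenAI 2026) assumes an oracle that answers everywhere. We know of no earlier quasi-polynomial bound for either problem, even for $\kappa=2$ and $\delta=0.99$.

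The idea is to simulate the Langevin diffusion of $\mu$, which passes through the holes. The gradient it needs is measured along a second path, its *shadow*. The shadow uses almost the same noise, changed just enough to return to $A$ at regular times. By Gaussian concentration, the size of this change does not depend on the dimension. Between its returns the shadow needs a shadow of its own. A simulation of duration $\tau$ yields one of duration about $\tau^{2/3}$, so $O(\log\log n)$ levels suffice. A Metropolis filter on whole paths then makes $\pi$ exactly stationary.

The change of noise is an instance of computational concentration of measure (Etesami, Mahloujifar and Mahmoody 2020). We use the triangular transport of Talagrand (1996), implemented by matching samples as in Beigi, Etesami, Mahmoody and Najafi (2025). Metropolis filters on paths are standard; see Nilmeier, Crooks, Minh and Chodera (2011). The new part is the recursive shadow and its analysis.

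The results have three limits. Theorem 1 is not a polynomial bound. The oracle may withhold values but may not give wrong ones. Finally, the bounds are useless for indicator functions of convex bodies. Whether one can efficiently sample a set that fills 99% of its convex hull is left open.

## 2 The basic walk and its guides

Put $b=\nabla V/2$. Let $P_t$ be the transition kernel of the diffusion $dX=-b(X)\,dt+dB$. It is reversible with respect to $\mu$, so every set $S$ satisfies

$$\langle1_S,P_t1_S\rangle_\mu=\|P_{t/2}1_S\|_{L^2(\mu)}^2\ge\mu(S)^2.\tag{1}$$

We use four further standard facts. The partial derivatives of $V$ satisfy

$$\mu\{|\partial_iV|>u\}\le2e^{-u^2/2},\qquad\int(\partial_iV)^2d\mu\le1.\tag{2}$$

For 1-Lipschitz $f$, Herbst's argument (see Bakry, Gentil and Ledoux 2014) gives

$$\mu\{f\ge\textstyle\int f\,d\mu+u\}\le e^{-u^2/2\kappa}.\tag{3}$$

Since $\nabla^2V\succeq-I$, the Harnack inequality of Wang (1997) gives, for bounded $f\ge0$ and $0<t\le1$,

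$$(P_tf(z'))^2\le P_t(f^2)(z)\,e^{2|z-z'|^2/t}.\tag{4}$$

For $t\ge1$, the density $\rho_t^x$ of $P_t(x,\cdot)$ with respect to $\mu$ satisfies

$$\log\int(\rho_t^x)^2d\mu\le2M(x)\,e^{-(t-1)/2\kappa},\quad\text{where } M(x)=\int|x-z|^2d\mu(z),\quad\int M\,d\mu\le2n\kappa.\tag{5}$$

The Appendix derives (2) and (5).

**Definition** Fix a step $h>0$ and let $\tau=Nh$. A **guide** of length $\tau$ is an algorithm with a random tape $\omega$ that reads points $y_0,y_1,\dots,y_{N-1}$ in order, where $y_0\in A$. After reading $y_k$ it either outputs a vector $g_k$ or quits for good.

The guide has **error** $\eta$ if every output satisfies $|g_k-b(y_k)|\le\eta$, for every tape and every input. Its **walk** from $x$ is

$$y_0=x,\qquad y_{k+1}=y_k-hg_k+\sqrt h\,\xi_k\quad(0\le k<N),$$

where the $\xi_k$ are independent standard normal vectors. Its **loss** is

$$\int_A\Pr[\text{the guide quits on its walk from }x]\,d\mu(x).$$

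Its **cost** is the worst-case time to draw a tape and process an input.

For the analysis, continue the walk after quitting by setting $g_k=b(y_k)$. Let $\mathbf Q_x$ be the resulting law of $(\omega,y_0,\dots,y_N)$. Let $\mathbf P_x$ be the law of $(\omega,X_0,X_h,\dots,X_{Nh})$, where the diffusion starts at $x$ and is independent of $\omega$.

**Lemma 1** Let a guide have length $\tau\le1$ and error $\eta$. Put $\gamma=\eta\sqrt{2\tau\Lambda}+\eta^2\tau/2$, and suppose $\gamma\le\Lambda$ and $h\le e^{-4\Lambda}/n$. Then there is $r\ge0$ with $\int_Ar\,d\mu\le2e^{-\Lambda}$ such that, for all $x\in A$ and all events $E$,

$$\mathbf Q_x(E)\le e^\gamma\mathbf P_x(E)+r(x),\qquad\mathbf P_x(E)\le e^\gamma\mathbf Q_x(E)+r(x).$$

**Proof** Let $\mathbf Q^0_x$ be the law obtained by always taking $g_k=b(y_k)$. The usual bound for the Euler scheme, recalled in the Appendix, holds for any length $\tau$:

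$$\int\|\mathbf Q^0_x-\mathbf P_x\|_{TV}\,d\mu(x)\le\sqrt{n\tau h}.\tag{6}$$

Put $e_k=b(y_k)-g_k$. Under $\mathbf Q_x$,

$$\log\frac{d\mathbf Q_x}{d\mathbf Q_x^0}=\sum_k\sqrt h\,\langle e_k,\xi_k\rangle+\frac h2\sum_k|e_k|^2 .$$

The first sum is a martingale with conditionally normal increments, of total variance at most $\eta^2\tau$. So the logarithm exceeds $\gamma$ with probability at most $e^{-\Lambda}$. The same holds with the two laws exchanged. Take $r(x)=e^{-\Lambda}+e^\gamma\|\mathbf Q_x^0-\mathbf P_x\|_{TV}$. ■

Over a very short time, one gradient is enough.

**Lemma 2** For $\tau\le1$ and $\Lambda\ge\log8n$, there is a guide of length $\tau$ with error $3\sqrt{n\tau\Lambda}$, loss at most $e^{-\Lambda}$ and cost $(ne^\Lambda/h)^{O(1)}$.

**Proof** Divide each coordinate axis into intervals of length $\sqrt\tau$. For each $i$, resample the $i$-th coordinate of $y_0$ uniformly in its interval until the resulting point lies in $A$. Quit if $N_0=\lceil4ne^\Lambda\rceil$ trials fail. Otherwise a difference quotient gives $\partial_iV(y_0)$ to within $\sqrt\tau/2$. We thus obtain $g$ with $|g-b(y_0)|\le\sqrt{n\tau}/4$.

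Output $g$ as long as $|y_k-y_0|\le4\sqrt{n\tau\Lambda}$, and quit when this fails. The error bound follows because $b$ is $\frac12$-Lipschitz.

To bound the loss, write $\mu(x)$ for the density of $\mu$. Consider an interval $I$ on a line in direction $i$, and let $A$ occupy a fraction $d$ of it. Its contribution to the failure of the $i$-th search is at most

$$\sqrt\tau\,d(1-d)^{N_0}\sup_I\mu\le\frac1{N_0}\int_I\big(\mu+\sqrt\tau\,|\partial_i\mu|\big).$$

Sum over intervals, lines and directions, and use (2). The searches lose at most $2n/N_0\le e^{-\Lambda}/2$.

Outside a set of mass $2ne^{-2\Lambda}\le e^{-\Lambda}/4$, all $|\partial_iV(y_0)|$ are at most $2\sqrt\Lambda$, and then $|g|\le2\sqrt{n\Lambda}$. Except with the same probability, every coordinate of every partial sum $\sqrt h\sum\xi_k$ is at most $2\sqrt{\tau\Lambda}$ in absolute value. When both hold, the walk stays within $4\sqrt{n\tau\Lambda}$ of $y_0$. ■

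## 3 Steering Gaussian noise

The next lemma turns Gaussian noise into conditioned Gaussian noise, one coordinate at a time. The distance moved does not depend on the number of coordinates. The tail bound uses a midpoint argument of the kind found in Maurey (1991).

**Lemma 3** Let $\omega$ be a random tape and $\xi$ an independent standard normal vector in $\mathbf R^D$. Let $\mathcal S$ be a set of pairs $(\omega,\xi)$ of probability $q$, given by a membership test. Let $0<\alpha<1/4$.

There is a procedure that first outputs a tape $\omega'$, and then reads numbers $\xi_1,\dots,\xi_D$, outputting $\xi_i'$ just after reading $\xi_i$. It may quit at any time. It has the following properties.

1. On every input it makes $(D/\alpha)^{O(1)}$ draws, tests and other operations. Its outputs satisfy $\big(\sum(\xi_i'-\xi_i)^2\big)^{1/2}\le1+\sqrt{12\log(1/\alpha)}$. If it finishes, then $(\omega',\xi')\in\mathcal S$.
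2. Suppose $q\ge\alpha$ and the input is standard normal. Then it quits with probability at most $4\alpha$. On the event that it finishes, the law of $(\omega',\xi')$ is bounded above by the law of $(\omega,\xi)$ conditioned on $\mathcal S$.

**Proof** We first describe a version that never quits, assuming $q\ge\alpha$ and normal input. Draw pairs until one lies in $\mathcal S$, and let $\omega'$ be its tape. At stage $i$, use rejection to draw $m=\lceil(3D/\alpha)^2\rceil$ independent samples of the $i$-th coordinate, conditioned on $\mathcal S$ and on $\omega',\xi_1',\dots,\xi_{i-1}'$. Draw $m-1$ further normal numbers, and find the rank of $\xi_i$ among these and itself. Output the sample that has the same rank.

The rank is uniform and independent of the samples. Hence $\xi_i'$ has exactly the required conditional law, and $(\omega',\xi')$ has the law conditioned on $\mathcal S$.

Let $q_i$ be the probability of $\mathcal S$ given $\omega',\xi_1',\dots,\xi_i'$. The conditional law at stage $i$ has density $\rho_i=q_i/q_{i-1}$ with respect to the normal law. Let $H_i$ be its distribution function. Let $\Phi$ and $\varphi$ be the normal distribution function and density. Put $\xi_i^*=\Phi^{-1}(H_i(\xi_i'))$. Given the past, $\xi_i^*$ is standard normal, and $\xi_i'=T_i(\xi_i^*)$ with $T_i=H_i^{-1}\circ\Phi$.

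The numbers $\xi_i$ and $\xi_i^*$ have the same uniformly random rank in two independent normal samples of size $m$. So $\mathbf E|\xi_i-\xi_i^*|$ is the expected $L^1$ distance between the two empirical distribution functions. This is at most $\int\sqrt{2\Phi(1-\Phi)/m}\le3/\sqrt m$. Therefore $\Pr[|\xi-\xi^*|>1]\le\alpha$.

Now compare $\xi^*$ with $\xi'$, dropping the index $i$ for a moment. Almost everywhere, $\varphi(t)=\rho(T(t))\,\varphi(T(t))\,T'(t)$. The increasing map $S(t)=(t+T(t))/2$ has $S'\ge\sqrt{T'}$, and

$$\varphi(S(t))=\sqrt{\varphi(t)\varphi(T(t))}\;e^{(T(t)-t)^2/8}.$$

It follows that

$$\int e^{(T(t)-t)^2/8}\rho(T(t))^{-1/2}\varphi(t)\,dt\le\int\varphi(S)S'\,dt\le1.$$

Apply this at each stage. Since $\prod_i\rho_i=1/q_0$, we get $\mathbf E[e^{|\xi'-\xi^*|^2/8}\mid\omega']\le q_0^{-1/2}$. The tape $\omega'$ has density $q_0/q$, so Jensen's inequality gives

$$\mathbf E\,e^{|\xi'-\xi^*|^2/8}\le q^{-1/2}\le\alpha^{-1/2}.$$

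Hence $|\xi'-\xi^*|^2>12\log(1/\alpha)$ with probability at most $\alpha$.

The actual procedure quits in place of any output that would violate the distance bound. It also quits if a rejection loop takes more than $\lceil(D/\alpha^2)\log((mD+1)/\alpha)\rceil$ trials. Under the conditioned law, each $q_i$ is below $\alpha^2/D$ with probability at most $\alpha^2/(Dq)\le\alpha/D$. Apart from these events, some loop runs too long with probability at most $\alpha$. The total probability of quitting is at most $4\alpha$.

Finally, the last output comes from an accepted trial. So a finished run lies in $\mathcal S$, whatever the input. ■

## 4 Short guides give long guides

The following lemma is the main step. It uses no property of $A$.

**Lemma 4** Let $\Lambda\ge10$ and $h\le e^{-64\Lambda}/n$. Suppose a guide $\mathcal G$ has length $\tau$, error $\eta$ and loss at most $e^{-16\Lambda}$. Put $\gamma=\eta\sqrt{32\tau\Lambda}+\eta^2\tau/2$. Let $R$ be a positive integer with

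$$R\tau\le1,\qquad R\le e^{\Lambda/10},\qquad R\gamma\le\Lambda/10.$$

Then there is a guide of length $R\tau$ with error $\eta+9R\sqrt{\tau\Lambda}$ and loss at most $e^{-\Lambda}$. Its cost is at most $(n/h)^{O(1)}$ times that of $\mathcal G$.

**Proof** *The construction.* The new guide reads $y_0,y_1,\dots$ and keeps a shadow $x_0=y_0,x_1,\dots$. Time is divided into $R$ blocks of length $\tau$. At the start of each block the shadow is at a point $x\in A$.

Let $\mathcal S_x$ be the set of pairs (tape, noise) for which the walk of $\mathcal G$ from $x$ does not quit and ends in $A$. Membership is tested by running that walk. Start the procedure of Lemma 3 for $\mathcal S_x$, with fresh randomness and $\alpha=e^{-5\Lambda}$. It provides a tape $\omega'$. At each step of the block, do the following.

1. Give $x_k$ to $\mathcal G$, which runs with tape $\omega'$. Output its answer $g_k$.
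2. On reading $y_{k+1}$, compute $\xi_k=(y_{k+1}-y_k+hg_k)/\sqrt h$.
3. Pass the coordinates of $\xi_k$ to the procedure, and receive $\xi_k'$.
4. Put $x_{k+1}=x_k-hg_k+\sqrt h\,\xi_k'$.

Quit if either subroutine quits. A completed block leaves the shadow in $A$. The cost bound follows from Lemma 3, since $D\le n/h$.

*The error.* The two paths have the same drift, so $x_k-y_k=\sqrt h\sum_{j<k}(\xi_j'-\xi_j)$. By Cauchy–Schwarz, each block contributes at most $\sqrt\tau\,(1+\sqrt{60\Lambda})\le9\sqrt{\tau\Lambda}$ to the length of this vector. Since $|g_k-b(x_k)|\le\eta$, the error bound holds for every input.

*The loss.* On the new guide's own walk, the $\xi_k$ are independent standard normal vectors. The shadow at the ends of blocks is then a Markov chain on $A$, killed on quitting. Call its kernel $H$.

Let $Q(x,\cdot)$ be the law of the endpoint of the walk of $\mathcal G$, restricted to $\mathcal S_x$. Put

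$$q(x)=Q(x,A),\qquad p(x)=P_\tau(x,A).$$

When $q(x)\ge\alpha$, Lemma 3 gives $H(x,\cdot)\le Q(x,\cdot)/q(x)$ and $H(x,A)\ge1-4\alpha$.

Apply Lemma 1 with $16\Lambda$ in place of $\Lambda$. Add to its remainder $e^\gamma$ times the probability that $\mathcal G$ quits. This gives a function $r$ with $\int_Ar\,d\mu\le e^{-15\Lambda}$ and

$$Q(x,B)\le e^\gamma P_\tau(x,B)+r(x)\ \text{ for all } B,\qquad p(x)\le e^\gamma q(x)+r(x).$$

Call $x\in A$ *good* if $p(x)\ge e^{-4\Lambda}$ and $r(x)\le e^{-10\Lambda}$. At a good point,

$$q(x)\ge e^{-\gamma}(1-e^{-6\Lambda})\,p(x)\ge\alpha .$$

For good $x$, let $H'(x,\cdot)$ be the minimum of the measures $H(x,\cdot)$ and $e^\gamma P_\tau(x,\cdot)/q(x)$. For other $x$, let it be zero. Taking the minimum removes mass at most $r(x)/q(x)\le\alpha$. Thus, for good $x$ and $B\subseteq A$,

$$H'(x,A)\ge1-5\alpha,\qquad H'(x,B)\le\lambda\,\frac{P_\tau(x,B)}{p(x)},\quad\text{where }\lambda=\frac{e^{2\gamma}}{1-e^{-6\Lambda}}.$$

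Our assumptions give $\lambda^R\le2e^{\Lambda/5}$.

Let $\nu$ be the measure $p\,d\mu$ on $A$. By reversibility, $\int_AP_\tau(x,B)\,d\mu(x)=\nu(B)$ for $B\subseteq A$. Hence $\nu H'\le\lambda\nu$. The points that are not good have $\nu$-mass at most $e^{-4\Lambda}+e^{-5\Lambda}$.

Put $\theta=e^{-\Lambda}/2$ and $S=\{x\in A:p(x)<\theta\}$. By (1), $\mu(S)^2\le\theta\mu(S)$, so $\mu(S)\le\theta$. On $A\setminus S$ we have $\mu\le\nu/\theta$.

Start from the restriction of $\mu$ to $A\setminus S$ and apply $H'$ up to $R$ times. The measure always stays below $4e^{6\Lambda/5}\nu$. So the total mass lost is at most

$$R\cdot4e^{6\Lambda/5}\,(e^{-4\Lambda}+6e^{-5\Lambda})\le e^{-\Lambda}/2.$$

Since $H'\le H$, adding $\mu(S)$ proves the bound on the loss. ■

**Proposition 5** Let $\tau=2^{-s}$, where $s\ge30$ is an integer, and let $\Lambda\ge\max\{5s,\log8n\}$. For some $h\le e^{-4\Lambda}/n$ there is a guide of length $\tau$ with error $18\,\tau^{1/4}\sqrt\Lambda$, loss at most $e^{-\Lambda}$ and cost

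$$\exp\Big(O\big(\Lambda\,(1+s^{-1}\log n)^9\big)\Big).$$

Lemma 1 applies to this guide, with $\gamma\le\Lambda/2$.

**Proof** Put

$$s_0=s,\qquad s_{i+1}=\lfloor3s_i/2\rfloor,\qquad\tau_i=2^{-s_i},\qquad\Lambda_i=16^i\Lambda .$$

Let $J\ge0$ be least with $s_J\ge2\log_2n$. Let $h$ be the largest power of two not exceeding $e^{-4\Lambda_J}/n$. Since $\Lambda_i\ge5s_i$, every $\tau_i$ is a multiple of $h$.

Lemma 2 gives a guide of length $\tau_J$ and loss at most $e^{-\Lambda_J}$. Its error is at most $3\tau_J^{1/4}\sqrt{\Lambda_J}$, because $n\le\tau_J^{-1/2}$.

For $i=J-1,\dots,0$, apply Lemma 4 with $\Lambda_i$ and $R=\tau_i/\tau_{i+1}$. We have

$$R\le\tau_i^{-1/2}\le e^{\Lambda_i/10},\qquad R\sqrt{\tau_{i+1}}\le\tau_i^{1/4}.$$

This step adds at most $9\tau_i^{1/4}\sqrt{\Lambda_i}$ to the error. These terms at least halve when $i$ increases by one, because $s_{i+1}-s_i\ge15$. So every guide in the construction has error at most $\eta=18\tau^{1/4}\sqrt\Lambda$. The remaining hypothesis of Lemma 4 holds because

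$$R\gamma\le\eta\,\tau_i^{1/4}\sqrt{32\Lambda_i}+\eta^2\tau_i/2\le(102\,\tau^{1/2}+162\,\tau^{3/2})\Lambda_i\le\Lambda_i/10.$$

Since $s_{i+1}\ge\sqrt2\,s_i$, we have $16^J\le(s_J/s)^8\le(1+3s^{-1}\log_2n)^8$. The cost is $(n/h)^{O(J+1)}=\exp(O((J+1)16^J\Lambda))$, which is within the stated bound. Substituting $\eta$ into Lemma 1 gives the last assertion. ■

## 5 Sampling according to $F$

Take $\tau=2^{-30}$ and the guide of Proposition 5, with $\Lambda$ to be chosen below. For a path $y=(y_0,\dots,y_N)$ and a tape $\omega$, put

$$q_\omega(y)=\prod_{k<N}(2\pi h)^{-n/2}\exp\big(-|y_{k+1}-y_k+hg_k|^2/2h\big),$$

where the $g_k$ are the guide's outputs on $y$. (In this formula only, $\pi$ is the number.) Put $q_\omega(y)=0$ if $y_0\notin A$ or the guide quits. Write $\bar y$ for the reversed path.

One step of our chain from $x\in A$ is as follows.

1. Draw a tape $\omega$ and run the walk $y$ from $x$. Stay at $x$ if the guide quits or $y_N\notin A$.
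2. Draw a new tape $\omega'$ and run the guide on $\bar y$.
3. Move to $y_N$ with probability $\min\Big\{1,\dfrac{F(y_N)\,q_{\omega'}(\bar y)}{F(y_0)\,q_\omega(y)}\Big\}$. Otherwise stay at $x$.

Call the kernel $K$. When the chain starts from $\mu$ restricted to $A$, accepted triples $(\omega,\omega',y)$ have density

$$\min\{\mu(y_0)q_\omega(y),\ \mu(y_N)q_{\omega'}(\bar y)\}.\tag{7}$$

This is unchanged by reversing the path and exchanging the tapes. So $K$ is reversible with respect to $\pi$.

We compare $K$ with the kernel $U(x,B)=P_\tau(x,B)$, defined for $x\in A$ and $B\subseteq A$. It describes the diffusion killed when it is outside $A$ at a multiple of $\tau$.

**Lemma 6** There is a kernel $\tilde U\le U$ such that $K\ge\frac12e^{-\Lambda/2}\,\tilde U$ at almost every point of $A$, and

$$\int_A(U1-\tilde U1)\,d\mu\le12e^{-\Lambda/2}.$$

**Proof** Let $\mathbf P=\int\mathbf P_x\,d\mu(x)$, and let $P(y)$ be the density of the path under $\mathbf P$. By reversibility we may take $P(y)=P(\bar y)$. Put

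$$E=\{(\omega,y):\ y_0\in A,\ \ \mu(y_0)q_\omega(y)<\tfrac12e^{-\Lambda/2}P(y)\}.$$

Separating the runs that quit from the others, we have

$$\int_A\mathbf Q_x(E)\,d\mu(x)\le e^{-\Lambda}+\tfrac12e^{-\Lambda/2}\,\mathbf P(E).$$

Lemma 1 then gives $\mathbf P(E)\le e^{-\Lambda/2}+\frac12\mathbf P(E)+2e^{-\Lambda}$. Hence $\mathbf P(E)\le6e^{-\Lambda/2}$.

Obtain $\tilde U$ from $U$ by drawing two independent tapes and also killing the path if $(\omega,y)\in E$ or $(\omega',\bar y)\in E$. By reversibility, this removes mass at most $2\mathbf P(E)$. On the remaining triples, (7) is at least $\frac12e^{-\Lambda/2}P(y)$. ■

Next we show that the killed diffusion gets from most points to every set that is not too small. Only here does the proof of Theorem 1 use the log-Sobolev inequality.

**Lemma 7** Let $0<\zeta<1/2$. There are an integer $m=O(\kappa\log(n\kappa/\zeta))$ and a number $c_0=\exp(-O(\kappa m\log(1/\zeta)))$ with the following property. For all $x\in A$ outside a set of $\mu$-mass $2\zeta$,

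$$U^{m+1}(x,B)\ge c_0\quad\text{for every }B\subseteq A\text{ with }\mu(B)\ge\zeta .$$

**Proof** By Markov's inequality, $M(x)\le2n\kappa/\zeta$ outside a set of mass $\zeta$. By (5), we can choose $m$ so that $\int(\rho_{m\tau}^x)^2d\mu\le2$ at all such $x$.

Let $S=\{x\in A:U^m1(x)<\zeta^m\}$. The operator $U$ is self-adjoint and positive semidefinite on $L^2(A,\mu)$. If $\mu(S)>0$, then Jensen's inequality for its spectral measure, together with (1), gives

$$\zeta^m\mu(S)\ge\langle1_S,U^m1_S\rangle\ge\mu(S)\Big(\frac{\langle1_S,U1_S\rangle}{\mu(S)}\Big)^m\ge\mu(S)^{m+1}.$$

So $\mu(S)\le\zeta$. Fix $x$ outside both exceptional sets.

Given $B$, put $B_+=\{z:P_\tau(z,B)\ge\zeta/2\}$. By stationarity, $\mu(B_+)\ge\zeta/2$. Let $d(z)$ be the distance from $z$ to $B_+$. Applying (3) first to $-d$ and then to $d$ gives

$$\mu\{d>d_0\}\le\zeta^{2m}/8,\quad\text{where } d_0=\sqrt{2\kappa\log(2/\zeta)}+\sqrt{2\kappa\log(8/\zeta^{2m})}.$$

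By Cauchy–Schwarz, the diffusion from $x$ has $d(X_{m\tau})>d_0$ with probability at most $\zeta^m/2$. So, with probability at least $\zeta^m/2$, it survives $m$ steps of $U$ and ends at a point $z$ with $d(z)\le d_0$. At such a point, (4) gives $P_\tau(z,B)\ge(\zeta/2)^2e^{-2d_0^2/\tau}$. Take $c_0=\frac18\zeta^{m+2}e^{-2d_0^2/\tau}$. ■

**Proof of Theorem 1** Put $\zeta=\epsilon\delta/24$, and take $m$ and $c_0$ from Lemma 7. They do not depend on $\Lambda$. We may therefore choose $\Lambda=O(\kappa^2\ell^2)$ so that

$$12(m+1)e^{-\Lambda/2}\le c_0\zeta/2.$$

Since $\mu\tilde U^k\le\mu$ for every $k$, Lemma 6 gives $\int_A(U^{m+1}1-\tilde U^{m+1}1)\,d\mu\le c_0\zeta/2$. The integrand exceeds $c_0/2$ on a set of mass at most $\zeta$.

Put $K_*=K^{m+1}$. We have found $S\subseteq A$ with $\mu(A\setminus S)\le3\zeta$ such that

$$K_*(x,B)\ge c_1:=\big(\tfrac12e^{-\Lambda/2}\big)^{m+1}c_0/2\qquad\text{for }x\in S,\ B\subseteq A,\ \mu(B)\ge\zeta.$$

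Here $\log(1/c_1)=O(\kappa^3\ell^3)$.

For $x\in S$, the absolutely continuous part of $K_*(x,\cdot)$ has density at least $c_1$ with respect to $\mu$, except on a subset of $A$ of mass less than $\zeta$. Otherwise that subset, less a null set carrying the singular part, would violate the last inequality. So for $x,x'\in S$, the measures $K_*(x,\cdot)$ and $K_*(x',\cdot)$ have a common part of mass at least $c_1(\delta-2\zeta)\ge c_1\delta/2$.

Run two copies of $K_*$ for $t$ steps, one from $x_0$ and one from an independent point of law $\pi$. Couple each step maximally. Both copies are stationary, so at each time the probability that one of them lies outside $S$ is at most $6\zeta/\delta$. Except with probability $12\zeta/\delta=\epsilon/2$, both are in $S$ for at least half the steps. They therefore fail to meet with probability at most $\epsilon/2+e^{-c_1\delta t/4}$.

Conditional on $x_0$, the second copy has law $\pi$ at every time. So it is enough to run the first copy for $t=\lceil4\log(2/\epsilon)/(c_1\delta)\rceil$ steps. By Proposition 5, each step of $K$ costs $\exp(O(\kappa^2\ell^{11}))$. ■

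When the holes are small, neither rare crossings nor the Metropolis filter are needed.

**Proof of Theorem 3** Use Proposition 5 with $s=\lceil(a/2)\log_2n\rceil$ and $\Lambda=10\log_2n$. The guide has cost $n^{O(a^{-9})}$ and error $\eta=O(n^{-a/8}\sqrt{\log n})$. By (5), there is a multiple $T=O(\kappa\log n)$ of $\tau=2^{-s}$ such that

$$\int\|P_T(x,\cdot)-\mu\|_{TV}\,d\mu(x)=O(1/n).$$

Run the walk $T/\tau$ times in succession, with fresh tapes, and output the endpoint. If the guide quits or a run ends outside $A$, output $x_0$.

This is the walk of a guide of length $T$ and error $\eta$. By Pinsker's inequality and (6), its law $\mathbf Q_x$ is on average within $O(\eta\sqrt T+\sqrt{nTh})$ of $\mathbf P_x$. Under the stationary diffusion, Lemma 1 shows that a given run quits, or has an endpoint outside $A$, with probability at most $3e^{-\Lambda/2}+2n^{-a}$. Also $\pi\le2\mu$ and $\|\pi-\mu\|_{TV}\le n^{-a}$. The total error is

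$$O\big(\eta\sqrt T+(T/\tau)\,n^{-a}\big)=O(n^{-3a/40}\log n)=O(n^{-a/20}).\qquad■$$

## 6 Integration of $F$

We multiply $F$ by Gaussian factors until it is concentrated enough to integrate directly, and estimate the successive ratios. The factors cannot have a fixed center, because $A$ might miss almost all the mass of the resulting measures. We center them at noisy observations of $x_0$, as in the stochastic localization of Eldan (2013).

Let $\Delta>0$, let $k_*$ and $m$ be integers, and put $\sigma=k_*\Delta$. The algorithm is as follows.

1. For $1\le k\le k_*$, draw $z_k=x_0+\xi_k/\sqrt\Delta$ with $\xi_k$ standard normal. Put $\psi_k(x)=e^{-\Delta|x-z_k|^2/2}$.
2. Put $F_k=F\psi_1\cdots\psi_k$. Let $Z_k=\int F_k$, and let $\pi_k$ have density $F_k/Z_k$. For each $k<k_*$, draw $m$ samples from $\pi_k$ by Theorem 1, always starting at $x_0$. Estimate $Z_{k+1}/Z_k$ by the mean of $\psi_{k+1}$ over these samples.
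3. The product $\psi_1\cdots\psi_{k_*}$ is a known multiple of the density of $N(\bar z,I/\sigma)$, where $\bar z$ is the mean of the $z_k$. Estimate $Z_{k_*}$ from the mean of $F$ over $m$ samples from this normal law.
4. Divide the last estimate by the product of the others.

**Proof of Theorem 2** Observe that $\pi_k$ is the conditional law of $x_0$ given $z_1,\dots,z_k$.

Suppose first that all samples are exact. Each estimate equals its true value times $\bar w$, where $\bar w$ is the mean of a density ratio $w=d\nu'/d\nu$ over $m$ samples from $\nu$. Truncating $w$ at $u$, as in Chatterjee and Diaconis (2018), gives

$$\mathbf E|\bar w-1|\le\sqrt{u/m}+2\nu'\{w>u\}.$$

In every case $\nu'$ is a conditional law of $x_0$. So the average of $\nu'\{w>u\}$ is $\Pr[w(x_0)>u]$.

In step 2, Jensen's inequality gives

$$\log w(x_0)\le\int\Big(\tfrac12\Delta|x-x_0|^2-\sqrt\Delta\,\langle\xi_{k+1},x-x_0\rangle\Big)\,d\pi_k(x).$$

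On average both $x$ and $x_0$ have law $\pi\le\mu/\delta$. So $\mathbf E|x-x_0|^4=O(n^2\kappa^2/\delta)$, by (3). Apply Markov's inequality to the square of the first term and the fourth power of the second. This gives

$$\Pr[w(x_0)>e]=O(\Delta^2n^2\kappa^2/\delta).$$

The sum over $k$ is $O(\sigma\Delta n^2\kappa^2/\delta)$.

In step 3, let $\varphi_\sigma$ be the density of $N(0,I/\sigma)$. Then $w(x_0)=e^{-V(x_0)}/(F*\varphi_\sigma)(\bar z)$. The point $\bar z$ has density $(F*\varphi_\sigma)/Z_0$. So for $0<\theta<1$, except with probability $\theta/\delta$,

$$(F*\varphi_\sigma)(\bar z)\ge\theta\,(e^{-V}*\varphi_\sigma)(\bar z)\ge\theta\,e^{-V(\bar z)-n/2\sigma}.$$

The second inequality uses Jensen's inequality and the Hessian bound. By (2) and the Hessian bound, $\mathbf E|V(\bar z)-V(x_0)|\le\sqrt{n/\delta\sigma}+n/2\sigma$. Hence

$$\Pr[w(x_0)>e/\theta]\le\theta/\delta+\sqrt{n/\delta\sigma}+n/\sigma .$$

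Choose $1/\theta$, $\sigma$, $1/\Delta$ and $m$, in that order, to be large enough integers bounded by polynomials in $n\kappa/\delta\epsilon$. Then $\sum\mathbf E|\bar w-1|\le\epsilon^2/10$, where the sum is over all estimates. With probability at least $1-\epsilon/2$ we have $\sum|\bar w-1|\le\epsilon/5$, and the output has relative error at most $\epsilon$.

It remains to justify the calls to Theorem 1. Let $\mu_k$ be proportional to $e^{-V}\psi_1\cdots\psi_k$. Its potential has Hessian of norm at most $1+k\Delta$. Its log-Sobolev constant is at most $e^\beta/(k\Delta+1/\kappa_0)$. After rescaling by $\sqrt{1+k\Delta}$, it satisfies our first two conditions with the same $\kappa$.

The law of $(z_1,\dots,z_k)$ has density $\mu_k(A)/\mu(A)$ with respect to the law it would have if $x_0$ were drawn from $\mu$. So $\Pr[\mu_k(A)<\delta']\le\delta'/\delta$. Use Theorem 1 with $\delta'=\delta\epsilon/4k_*$ and error $\epsilon/(4k_*m)$. All samples can then be coupled with exact ones, except with probability $\epsilon/2$. There are polynomially many calls, and $\ell$ grows by only a constant factor. ■

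## 7 The dependence on $\kappa$

Two unit balls at constant distance occupy a polynomial fraction of their convex hull. Yet neither can be found from the other.

**Proof of Theorem 4** Let $B$ be the unit ball and $v$ a uniformly random unit vector. Put $A=B\cup(B+3v)$, and let $C$ be its convex hull. Let $\chi$ be a smooth probability density supported in $B/n$, and put

$$V(x)=\tfrac12|x|^2+\tfrac12n^2\big(\mathrm{dist}(\cdot,\,C+B/n)^2*\chi\big)(x).$$

Then $I\preceq\nabla^2V\preceq(n^2+1)I$. After rescaling, $V$ satisfies our conditions with $\kappa=n^2+1$ and $\beta=0$.

The second term of $V$ vanishes on $C$. Everywhere it is at least $\frac12(n\,\mathrm{dist}(x,C)-2)_+^2$. Since $C+tB\subseteq(1+t)C$, summing over shells of width $1/n$ gives

$$\int e^{-V}=O(\mathrm{Vol}\,C)=O(\sqrt n\,\mathrm{Vol}\,B).$$

So $\mu(A)\ge\mu(B)\ge c/\sqrt n$. On $A$ we have $F(x)=e^{-|x|^2/2}$. Hence $\pi(B)\ge1/2$, and $B+3v$ has at least $e^{-8}$ times the mass of $B$.

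Condition on $x_0\in B$. The law of $x_0$ is then independent of $v$. Until a query falls in $B+3v$, the algorithm behaves as it would on $F_0=e^{-|x|^2/2}1_B$, which is also an admissible instance.

A fixed point $x$ lies in $B+3v$ only if $x\ne0$ and $\langle v,x/|x|\rangle\ge\sqrt8/3$. This has probability at most $e^{-4n/9}$. So, with fewer than $e^{n/3}$ evaluations, neither a query nor the output lies in $B+3v$, except with probability $o(1)$.

For some $v$, the sampling error is therefore at least $e^{-8}/4-o(1)$. Likewise the algorithm cannot tell $F$ from $F_0$, although their integrals differ by a factor of at least $1+e^{-8}$. ■

## Appendix

**Proof of (2)** The Hessian bound gives $V(x-u)\le V(x)-\langle u,\nabla V(x)\rangle+|u|^2/2$. Integrating $e^{-V(x-u)}$ over $x$ yields $\int e^{\langle u,\nabla V\rangle}d\mu\le e^{|u|^2/2}$. Both assertions follow. ■

**Proof of (5)** Take $t=1$ and $z'=x$ in (4). Move the exponential to the left side and integrate over $z$ with respect to $\mu$. By Jensen's inequality, $(P_1f(x))^2\le e^{2M(x)}\int f^2d\mu$. This is (5) for $t=1$.

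The decay is that of Vempala and Wibisono (2019). Write $\rho=\rho_t^x$ and $a(t)=\int\rho^2d\mu$. Then

$$a'(t)=-\int|\nabla\rho|^2d\mu\le-\frac{\mathrm{Ent}_\mu(\rho^2)}{2\kappa}\le-\frac{a\log a}{2\kappa}.$$

The last step is Jensen's inequality, using $\int\rho\,d\mu=1$. So $\log a$ decays at rate at least $1/2\kappa$.

Finally, the log-Sobolev inequality implies that each coordinate has variance at most $\kappa$. Hence $\int M\,d\mu\le2n\kappa$. ■

**Proof of (6)** We follow Dalalyan (2017). For the stationary diffusion and $t\le h\le1$, (2) gives $\mathbf E|X_t-X_0|^2\le2nh+nh^2/2\le3nh$. By Girsanov's theorem,

$$\int\mathrm{KL}(\mathbf P_x\|\mathbf Q_x^0)\,d\mu(x)\le\frac12\int_0^\tau\mathbf E\,|b(X_t)-b(X_{h\lfloor t/h\rfloor})|^2\,dt\le\frac38\,n\tau h .$$

Pinsker's and Jensen's inequalities finish the proof. ■
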